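# Lazy Neural Bandits Learn Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Combinatorial Neural Thompson Sampling (CN-TS; Hwang, Chai and Oh, 2023) at infinite width, where its network is a fixed-kernel regressor. We prove that the algorithm learns features anyway, through its own choice of arms. Contexts are uniform on a $d$-dimensional sphere, and the score is $\varphi(p(x))$ for an unknown even link $\varphi$ and an unknown generic harmonic polynomial $p$ of degree $\ell$. With many arms and a small constant exploration variance, CN-TS recovers $p$ and earns nearly optimal reward after $d^{\ell+\epsilon}$ rounds, for any $\epsilon>0$. The exponent $\ell$ is optimal among all algorithms. In contrast, if the same network is shown the scores of *all* arms, it does no better than random selection for $d^{2\ell-\epsilon}$ rounds, and the same holds for every fixed kernel and every tuning. Bandit feedback therefore halves the sample exponent of a lazy network. The proof couples two runs of the algorithm by transporting the selected contexts, and shows that their difference performs a power iteration.

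## 1 Introduction

In a contextual combinatorial bandit, an agent sees $N$ arms with their contexts, plays $K$ of them, and observes noisy scores of the played arms. Neural bandit algorithms fit these scores with a network and rank new arms by its predictions (Zhou et al., 2020; Zhang et al., 2021; Hwang et al., 2023).

Their analysis uses the lazy, or neural tangent kernel (NTK), regime, and it has two weaknesses in high dimension. First, the effective dimension can be so large that the regret bounds exceed the horizon (Deb et al., 2024). Second, lazy networks are poor supervised learners: they need about $d^j$ samples to detect structure of degree $j$ (Ghorbani et al., 2021). Since a bandit sees fewer labels than a supervised learner, one would expect it to be at least as slow.

An experiment of Hwang et al. (2023, Section 5) points the other way. For the quadratic score $(a^\top x)^2$ they report at most linear scaling in $d$, whereas kernel regression needs $d^2$ samples. Their networks were narrow, so the weights may have learned features. We show that there is another mechanism, which survives at infinite width.

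Suppose the score is an even function of a hidden feature $p$. On unselected data, the score is uncorrelated with $p$. If the predictor has a tiny positive slope along $p$, however, the played arms are skewed towards positive $p$. On this skewed sample the score *is* correlated with $p$, so retraining increases the slope. This loop amplifies noise into the feature.

**Table 1.** Rounds needed for the score $\varphi(p(x))$ with $\deg p=\ell$.

| Agent | Scores observed | Rounds |
|---|---|---|
| CN-TS, analysis of Hwang et al. (2023) | played arms | bound exceeds $T$ |
| Any fixed-kernel regressor (**Theorem 2**) | all arms | at least $d^{2\ell-\epsilon}$ |
| CN-TS (**Theorem 1**) | played arms | at most $d^{\ell+\epsilon}$ |
| Any agent (**Theorem 3**) | all arms | $\Omega(d^\ell)$ |

We prove three results.

- CN-TS learns the hidden feature in $d^{\ell+\epsilon}$ rounds, for every degree $\ell$. We choose its regularization and exploration variance and change nothing else.
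- Every regressor that is linear in the labels needs $d^{2\ell-\epsilon}$ rounds if its training set does not depend on the scores. Thus the speed-up comes from arm selection.
- No algorithm improves the exponent $\ell$.

Networks that train their features, and spectral methods, are known to beat kernels on such hierarchical targets (Wang et al., 2023; Fu et al., 2024; Tabanelli et al., 2026). To our knowledge, this is the first proof that a standard bandit algorithm with a *fixed* kernel does so.

## 2 Problem Setting

### 2.1 Notations

Let $\mu$ be the uniform law on $\mathbb S=\{x\in\mathbb R^d:|x|=\sqrt d\}$. We write $\mu(u)=\int u\,d\mu$, and use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_r$ for the inner product and norms of $L^r(\mu)$. The spherical harmonics of degree $j$ form the space $\mathcal Y_j$, of dimension $n_j\asymp d^j$. We set $\mathcal P_j=\bigoplus_{i\le j}\mathcal Y_i$, and $P_{\le j},P_{\ge j},P_{>j}$ are the projections by degree. The variables $Z,Z_1,Z_2,\dots$ are independent standard normals.

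The parameters $\ell,K,N,M,\rho,B,\varphi$ and the kernel are fixed as $d\to\infty$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $d^{-\omega(1)}$.

### 2.2 Contextual Combinatorial Bandit

In round $t$, the agent sees independent contexts $x_{t,1},\dots,x_{t,N}\sim\mu$ and plays a super arm $S_t\subset[N]$ of size $K<N$.

#### 2.2.1 Score Function for Feedback

For $i\in S_t$, the agent observes $y_{t,i}=h(x_{t,i})+\xi_{t,i}$, with independent $\xi_{t,i}\sim\mathcal N(0,\rho^2)$ and $\rho>0$.

**Assumption 1 (Hidden feature).** The score is $h=\varphi\circ p$. The link $\varphi:\mathbb R\to[0,1]$ is even, Lipschitz, and strictly increasing on $[0,\infty)$. The feature $p\in\mathcal Y_\ell$, with $\ell\ge1$, satisfies $|\|p\|_2-1|\le d^{-1/4}$ and $\|p\|_\infty\le B\sqrt d$.

For $\ell=1$ and $B=1$, this covers $p(x)=a^\top x$ for every unit vector $a$. For general $\ell$, take an orthonormal basis $(Y_j)$ of $\mathcal Y_\ell$ and put $\Psi=n_\ell^{-1/2}(Y_j)_j$, so that $|\Psi|\equiv1$. The *random feature* $p=\mathbf g^\top\Psi$, with $\mathbf g\sim\mathcal N(0,I)$, satisfies the assumption with probability $1-o(1)$ for some $B=B(\ell)$ (Appendix B).

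#### 2.2.2 Reward Function & Regret

The reward is the sum of the played scores, so the optimization oracle returns the top $K$ arms. The regret is

$$\mathcal R(T)=\sum_{t=1}^T\mathbb E\Big[\max_{|S|=K}\sum_{i\in S}h(x_{t,i})-\sum_{i\in S_t}h(x_{t,i})\Big].$$

Let $Z_{(i)}$ and $|Z|_{(i)}$ be the $i$-th largest of $Z_1,\dots,Z_N$ and of their absolute values. Define

$$\bar\varphi=\mathbb E\varphi(Z),\qquad V^+=\frac1K\sum_{i\le K}\mathbb E\varphi(Z_{(i)}),\qquad V^*=\frac1K\sum_{i\le K}\mathbb E\varphi(|Z|_{(i)}).$$

These are the limiting rewards per played arm of random selection, of ranking by $p$, and of optimal selection. As $K/N\to0$, both $V^+$ and $V^*$ tend to $\sup\varphi$. Hence

$$V^*-V^+\to0,\qquad V^*-\bar\varphi\to\sup\varphi-\bar\varphi>0 .$$

## 3 Combinatorial Neural TS in High Dimension

### 3.1 CN-TS Algorithm

We take CN-TS at infinite width, trained to convergence. Let $\mathbf K_t$ be the kernel matrix of the $Kt$ contexts played so far, $\mathbf k_t(x)$ their kernel values with $x$, and $\mathbf y_t$ their scores. The prediction and variance are

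$$f_t(x)=\mathbf k_t(x)^\top(\mathbf K_t+\lambda I)^{-1}\mathbf y_t,\qquad \sigma_t^2(x)=k(x,x)-\mathbf k_t(x)^\top(\mathbf K_t+\lambda I)^{-1}\mathbf k_t(x).\tag{1}$$

> **Algorithm 1 (CN-TS; Hwang et al., 2023).** Input: $\lambda,\nu,M$. In round $t$:
> 1. For each arm, draw $M$ independent samples from $\mathcal N\big(f_{t-1}(x_{t,i}),\nu^2\sigma_{t-1}^2(x_{t,i})\big)$ and keep the largest.
> 2. Play the $K$ arms with the largest kept samples.
> 3. Observe their scores and update (1).

The common offset in the original algorithm does not affect the top $K$, so we omit it.

**Assumption 2 (Kernel).** $k(x,x')=\sum_{j\ge0}k_j(x^\top x'/d)^j$ with summable $k_j\ge0$. The coefficients $k_0,\dots,k_\ell$, and infinitely many others, are positive.

The ReLU NTK of Hwang et al. (2023), applied to $x/\sqrt d$, satisfies this for all $\ell$ at depth at least three, and for $\ell\le2$ at depth two. Indeed, the arc-cosine kernel $\frac1\pi+\frac u2+\frac{u^2}{2\pi}+\cdots$ has all even coefficients positive, and its composition with itself has all coefficients positive.

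### 3.2 Regret of CN-TS

**Theorem 1.** *Fix $\epsilon\in(0,1)$ and $M\ge1$, and let Assumption 2 hold. There is $\nu_0>0$, independent of $d$, such that the following holds for each fixed $\nu\in(0,\nu_0]$ and all large $d$. For every $p$ as in Assumption 1 and every $T\in[d^{\ell+\epsilon},d^{\ell+1}]$, CN-TS with $\lambda=d^{\epsilon/4}$ satisfies*

$$\left|\frac{\mathcal R(T)}{KT}-(V^*-V^+)\right|\le\epsilon .$$

*Moreover, with probability at least $1-\epsilon$, there are numbers $b,w$ such that $\|f_T-b-wp\|_2=o(1)$ and $|w|\ge w_\infty/2$. Here $w_\infty>0$ depends only on $\varphi,K,N$.*

**Discussion of Theorem 1.** When $K/N$ is small, the average regret is close to zero. The residual $V^*-V^+$ arises because the algorithm commits to one of the two tails of $p$. Letting $\epsilon\to0$ and $N\to\infty$ slowly gives regret $o(T)$ at some $T=d^{\ell+o(1)}$.

The network never learns the score. Since $\varphi$ is even, the predictor $b+wp$ is asymptotically uncorrelated with $h$ under $\mu$. It learns a feature that is good for ranking.

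**Remark 1.** The bound $\tilde O(\tilde d\sqrt{TK})$ of Hwang et al. (2023) gives no information here. By Appendix A.1, the NTK matrix of all contexts is at least $cI$. Its effective dimension $\tilde d$ is therefore $\tilde\Omega(T/\lambda)$, and the bound exceeds $T$. Our values of $\lambda$ and $\nu$ differ from those prescribed in their theorem.

**Remark 2.** The regret statement also holds for any finite-width implementation whose means and variances at the offered contexts are all within $d^{-\ell-2}$ of (1), with probability $1-o(1)$. The argument is that of Appendix A.1.

### 3.3 Challenges in the Analysis

The slope that starts the amplification has size about $t^{-1/2}$. The general error bound for regression on adaptively collected data is larger by a factor of at least $d^{\ell/2}$. In a direct analysis, this error could cancel the amplification forever.

We therefore compare two nearby runs, as Jin et al. (2017) do for saddle points. Giving both runs the same contexts does not work. A difference of size $\Delta$ then changes a selection with probability of order $\Delta$, which creates fluctuations of order $\sqrt\Delta$. Instead, we move each selected context by a distance of about $\Delta$. All errors in the difference of the two runs are then proportional to that difference.

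### 3.4 Proof Sketch of Theorem 1

Appendix A.1 replaces the algorithm by one with a polynomial kernel, at total variation cost $o(1)$. The following lemmas concern that process. Let $\pi_t$ be the density, relative to $\mu$ and given the past, of a context played in round $t+1$.

**Lemma 1 (Initial phase).** *There is $\eta\in(0,\epsilon/96]$, depending on $\nu$ but not on $d$, with the following property. Set $t_0=\lceil\lambda d^{\ell+\eta}\rceil$ and $\beta=d^{-\eta/2}$. Then w.o.p. $\|f_t-\mu(f_t)\|_2\le\beta$ for all $t\le t_0$.*

Let $\tau^\circ$ be the first time at which $\|f_t-\mu(f_t)\|_2>2\sqrt\beta$.

**Lemma 2 (Escape).** *Fix $\epsilon'>0$ and let $\nu$ be small enough. If $t_a\ge t_0$ and $t_b=\lceil t_ad^{\epsilon'}\rceil\le d^{\ell+1}$, then*

$$\mathbb P(\tau^\circ>t_b)\le\tfrac12\mathbb P(\tau^\circ>t_a)+o(1).$$

**Lemma 3 (Convergence).** *Let $\nu$ be small enough. Then w.o.p., for every $t$ with $\tau^\circ d^{\epsilon/6}\le t\le d^{\ell+1}$, there are $b_t,w_t$ such that*

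$$\|f_t-b_t-w_tp\|_2=O(\beta),\qquad |w_t|\ge w_\infty/2,\qquad |\mu(h\pi_t)-V^+|\le\epsilon/3 .$$

Theorem 1 follows. Choose an integer $I$ with $2^{-I}\le\epsilon/4$, and apply Lemma 2 $I$ times with $\epsilon'=\epsilon/(4I)$. This gives $\tau^\circ\le d^{\ell+2\epsilon/3}$ with probability at least $1-\epsilon/4-o(1)$. On that event, Lemma 3 covers all but the first $d^{\ell+5\epsilon/6}=o(T)$ rounds. Finally, mean scores lie in $[0,1]$, and the optimal reward per arm is $V^*+o(1)$ by Lemma 4 below.

## 4 Lower Bounds

Suppose now that the scores of all arms are revealed after each round, and let $\mathbf y$ be the vector of past scores. Call an agent *passive linear* if it works as follows in each round. It computes predictions $\mathbf A_t\mathbf y\in\mathbb R^N$, where $\mathbf A_t$ depends only on the contexts and on private randomness. It then chooses $S_t$ as an arbitrary function of these predictions, the contexts, and that randomness.

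This class includes ridge regression with any fixed kernel and regularization, trained on all arms or on randomly chosen arms. The selection rule may be greedy, UCB, or Thompson sampling.

**Theorem 2.** *Let $p$ be the random feature and fix $\epsilon\in(0,1)$. For $T\le d^{2\ell-\epsilon}$, every passive linear agent satisfies*

$$\mathbb E_p\,\mathcal R(T)\ge KT\,(V^*-\bar\varphi-o(1)).$$

**Theorem 3.** *For $T=o(d^\ell)$, the same bound holds for every agent, even with full feedback.*

**Discussion of Theorems 2 and 3.** The right-hand side is the regret of random selection. CN-TS also predicts by $\mathbf A_t\mathbf y$. Its only departure from the passive class is that $\mathbf A_t$ depends on which arms it played. That dependence lowers the exponent from $2\ell$ to the optimal value $\ell$.

## 5 Conclusion

Sample lower bounds for supervised kernel regression do not carry over to the regret of neural bandits. A lazy network trained on its own selections can find a hidden feature with the optimal sample exponent. Our result is asymptotic and uses spherical contexts and one hidden feature. It does not cover CN-UCB, whose selection rule lacks the smoothness used in our coupling.

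# Appendix

## A Regret Bound for CN-TS

Throughout, $t\le d^{\ell+1}$ and $d$ is large. Constants may depend on $\nu$ unless stated otherwise, but never on $d$, $t$ or $p$. For functions, $O(\cdot)$ refers to the $L^2$ norm. The standard facts (F1)–(F5) are listed in Appendix C. Put

$$\varphi_0=\varphi-\bar\varphi,\qquad h_0=h-\bar\varphi,\qquad\Lambda=\mathbb E[Z^2\varphi_0(Z)]>0 .$$

### A.1 Reduction to a Polynomial Kernel

Let $k^J$ be the truncation of $k$ at degree $J\ge\ell$, and let $k_{>J}=\sum_{j>J}k_j>0$. W.o.p., all distinct contexts satisfy $|x^\top x'|/d\le d^{-1/3}$ and all noise variables are at most $\log d$ in absolute value. Then $k-k^J$ equals $k_{>J}$ on the diagonal and is $O(d^{-J/3})$ off it.

The matrices in (1) have size at most $Kd^{\ell+1}$, and their inverses have norm at most one. Dropping the off-diagonal error therefore changes every mean and variance by at most $d^{-\ell-2}$, once $J=J(\ell)$ is large. The variances stay bounded below, so the law of the run changes by $o(1)$ in total variation. The predictor changes by $o(1)$ in $L^2$, because $\|k(x,\cdot)-k^J(x,\cdot)\|_2=O(d^{-J/2})$.

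We work with this truncated algorithm, condition each noise variable on $|\xi|\le\log d$, and rename $\lambda+k_{>J}$ as $\lambda$. Let $\mathcal H\subset\mathcal P_J$ be the RKHS of $k^J$, with feature map $\Phi$. Summing over played arms,

$$f_t=\arg\min_{f\in\mathcal H}\sum(y-f(x))^2+\lambda\|f\|_{\mathcal H}^2,\qquad \mathbf Z_t=\lambda I+\sum\Phi(x)\otimes\Phi(x),$$

$$\sigma_t^2(x)=k_{>J}+\lambda\langle\Phi(x),\mathbf Z_t^{-1}\Phi(x)\rangle_{\mathcal H}.$$

The map $\Phi$ is bounded and $Cd^{-1/2}$-Lipschitz, and $\|\lambda\mathbf Z_t^{-1}\|\le1$. Put $\bar\sigma_t^2=\mu(\sigma_t^2)$ and $\nu_t=\nu\bar\sigma_t$. By (F2), for every data set,

$$\sigma_-\le\sigma_t\le\sigma_+,\qquad\|\sigma_t^2-\bar\sigma_t^2\|_r\le C_rd^{-1/2},\tag{2}$$

where $\sigma_\pm>0$ do not depend on $\nu$. By (F4),

$$\|P_{\ge j}u\|_2\le Cd^{-j/2}\|u\|_{\mathcal H}\ \ (u\in\mathcal H),\qquad\|u\|_{\mathcal H}\le Cd^{j/2}\|u\|_2\ \ (u\in\mathcal P_j,\ j\le\ell).\tag{3}$$

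### A.2 The Feature Behaves as an Independent Gaussian

Let $\mathcal V$ be the orthogonal complement of $\{1,p\}$ in $\mathcal P_\ell$. The next lemma uses Stein's method for eigenfunctions (Meckes, 2009). It is close to the approximate Stein lemma of Wang et al. (2023).

**Lemma 4.** *The feature $p$ is $C$-Lipschitz. Let $F$ be continuous with $|F(z)|\le1+z^2$. Let $U$ be $1$, $v$ or $vv'$, for unit vectors $v,v'\in\mathcal V$. Then*

$$|\mu(F(p)U)-\mathbb EF(Z)\,\mu(U)|\le Cd^{-1/4}.$$

*Proof.* Extend harmonics as homogeneous polynomials. Write $\partial$ for Euclidean derivatives and $\nabla$ for the spherical gradient. Polarization and $\|p\|_\infty\le B\sqrt d$ give $|\partial p|\le C$ and $\|\partial^2p\|_{\rm op}\le Cd^{-1/2}$ on $\mathbb S$.

For $u\in\mathcal Y_j$ put $\mathsf Du=\partial p\cdot\partial u=\nabla p\cdot\nabla u+\ell jpu/d$. Since $-\Delta p=\omega p$ with $\omega=\ell(\ell+d-2)/d$, the mean of $\mathsf Du$ vanishes when $u\perp p$.

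We claim that $\operatorname{Var}(\mathsf Du)\le C\|u\|_2^2/d$ for $j\le\ell$. This is trivial for $j=0$. For the induction step, use

$$\partial_i\mathsf Du=(\partial^2p\,\partial u)_i+\mathsf D\partial_iu .$$

Here $\partial_iu\in\mathcal Y_{j-1}$ is orthogonal to $p$, and $\sum_i\|\partial_iu\|_2^2\le C\|u\|_2^2$. Hence $\sum_i\|\partial_i\mathsf Du\|_2^2\le C\|u\|_2^2/d$, and the Poincaré inequality proves the claim. It follows that

$$\|\nabla p\cdot\nabla v\|_2\le Cd^{-1/2},\qquad\big\|1-|\nabla p|^2/\omega\big\|_2\le Cd^{-1/4}.$$

The function $Q(z)=e^{z^2/2}\int_{-\infty}^z(F(u)-\mathbb EF)e^{-u^2/2}du$ solves $Q'-zQ=F-\mathbb EF$, and $|Q|+|Q'|\le C(1+z^2)$. Integration by parts gives

$$\mu\big((F(p)-\mathbb EF)U\big)=\mu\big(Q'(p)(1-|\nabla p|^2/\omega)U\big)-\omega^{-1}\mu\big(Q(p)\nabla p\cdot\nabla U\big).$$

Hölder's inequality and (F1) finish the proof. ∎

Decompose $u,u'\in\mathcal P_\ell$ along $1$, $p$ and $\mathcal V$. Since $\mathbb E\varphi_0=\mathbb E[Z\varphi_0]=0$, Lemma 4 gives

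$$\mu(h_0uu')=\Lambda\langle u,p\rangle\langle u',p\rangle+O(d^{-1/4})\|u\|_2\|u'\|_2.\tag{4}$$

### A.3 The Selection Rule

Let $G_1,\dots,G_N$ be independent maxima of $M$ standard normals. Let $\Theta_a$ be the $K$-th largest of $aZ_j+G_j$, $2\le j\le N$. Define

$$q_a(z)=\tfrac NK\mathbb P(az+G_1>\Theta_a),\qquad\psi_a(z)=\tfrac NK\,\partial_\theta\mathbb P(az+\theta+G_1>\Theta_a)\big|_{\theta=0}.$$

Then $q_a$ is a density relative to the Gaussian law, $q_a'=a\psi_a$, and $\psi_a$ is positive and uniformly bounded. Also $\psi_0$ is a constant $\psi_*>0$, and Taylor expansion gives

$$q_a=1+a\psi_*z+O(a^2),\qquad\psi_a=\psi_*+O(|a|).$$

As $a\to\infty$, $q_a$ converges to a strictly increasing density $q_\infty$ with $\mathbb E[\varphi q_\infty]=V^+$.

Given a mean $f\in\mathcal P_J$ and a function $\sigma$ with values in $[\sigma_-,\sigma_+]$, let $\Pi$ be the joint density of the $K$ played contexts in random order. Let $\pi$ be its marginal. Define $\Pi',\pi'$ likewise from $f',\sigma'$. Put $D=f-f'$ and $\Sigma=\sigma^2-\sigma'^2$, and let $\bar\sigma\in[\sigma_-,\sigma_+]$.

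**Lemma 5.**

*(a) $\|\Pi-\Pi'\|_r\le C(\|D-\mu(D)\|_r+\|\Sigma\|_r)$ for all $r\ge1$.*

*(b) Suppose $\|f-\mu(f)\|_2$, $\|\sigma^2-\bar\sigma^2\|_4$, $\|f'-\mu(f')\|_2$ and $\|\sigma'^2-\bar\sigma^2\|_4$ are at most $\theta$. Then*

$$\pi-\pi'=\frac{\psi_*}{\nu\bar\sigma}(D-\mu(D))+O\big(\theta\|D\|_2+\theta\|\Sigma\|_4+\|\Sigma-\mu(\Sigma)\|_2\big).$$

*(c) Suppose $f=b+wp+v+e$ with $v\in\mathcal V$ and $\|v\|_2\le1$. With $a=w/(\nu\bar\sigma)$,*

$$\pi=q_a(p)+\frac{\psi_a(p)\,v}{\nu\bar\sigma}+O\big(\|v\|_2^2+\|e\|_2+\|\sigma^2-\bar\sigma^2\|_2+d^{-1/4}\big).$$

*Proof.* Let $\chi$ be the probability that arm 1 is played, as a function of the $N$ means and variances. Then $\pi(x)=\frac NK\mathbb E[\chi\mid x_1=x]$. The density $\Pi$ has the same form, using $\binom NK$ times the probability that $S=[K]$. Both functions are probabilities under Gaussian laws with variances bounded below. They therefore have bounded first and second derivatives. They are also invariant under a common shift of the means. This gives (a).

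For (b), integrate the gradient of $\chi$ along the segment between the two inputs. Replace it by the gradient at equal means and equal variances $\bar\sigma^2$. By Hölder's inequality and (F1), this costs $O(\theta\|D\|_2+\theta\|\Sigma\|_4)$. At that point, a common change of all means or of all variances has no effect. The linear term is thus $\frac{\psi_*}{\nu\bar\sigma}(D-\mu(D))$ plus a bounded multiple of $\Sigma-\mu(\Sigma)$.

For (c), remove $e$ and $\sigma^2-\bar\sigma^2$ using (a), and expand to first order in $v$. The term belonging to an arm $j\ge2$ has the form $\mu(F(p)v)$ with $F$ bounded, so it is $O(d^{-1/4})$ by Lemma 4. In the remaining terms, replace $p(x_j)$ by $Z_j$ for $j\ge2$, one arm at a time, again by Lemma 4. ∎

Let $\mathcal Q$ be the set of densities $q\le N/K$ relative to the Gaussian law. The variance of $Z$ is bounded below over $\mathcal Q$. Hence the least-squares line $L_q$ for $\varphi$ under $q$ has bounded coefficients, which are Lipschitz in $q\in L^2$. Let $W(q)$ be its slope, and put $m(q)=\mathbb E[Z\varphi_0q]$ and $w_\infty=W(q_\infty)$.

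**Lemma 6.** *The following hold with constants independent of $\nu$.*

*(a) $|W(q)-m(q)|\le C\|q-1\|_2^2$ on $\mathcal Q$.*

*(b) If $q\in\mathcal Q$ is nondecreasing and nonconstant, then $m(q)$, $W(q)$ and $\mathbb E[\varphi'q]$ are positive. For each $m_0>0$, $W$ is bounded away from zero on the nondecreasing $q\in\mathcal Q$ with $m(q)\ge m_0$.*

*(c) $\|q_a-1\|_2\le C\min(|a|,1)$. For some $\gamma>0$ and all $a>0$, $m(q_a)\ge\gamma\min(a,1)$.*

*Proof.* Under $q$, the covariance of $Z$ and $\varphi$ is $m(q)+O(\|q-1\|_2^2)$, and the variance of $Z$ is $1+O(\|q-1\|_2)$. Since $|m(q)|\le C\|q-1\|_2$, this gives (a).

For (b), let $j(u)=q(u)-q(-u)$ for $u\ge0$. It is nonnegative, nondecreasing, and eventually positive. By symmetry,

$$2m(q)=\operatorname{Cov}\big(\varphi(|Z|),|Z|j(|Z|)\big)>0,\qquad2\mathbb E[\varphi'q]=\mathbb E[\varphi'(|Z|)j(|Z|)]>0 .$$

Under $q$, the conditional mean of $Z$ given $|Z|=u$ is $u\frac{q(u)-q(-u)}{q(u)+q(-u)}$. This is nondecreasing and unbounded in $u$. Its covariance with $\varphi(|Z|)$ is therefore positive, so $W(q)>0$. The uniform bound follows because the nondecreasing members of $\mathcal Q$ form a compact subset of $L^2$.

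For (c), use the expansion of $q_a$, which gives $m(q_a)=a\psi_*\Lambda+O(a^2)$. Also $m(q_a)$ is continuous and positive on $(0,\infty]$. ∎

### A.4 Regression on the Played Arms

For $t\ge d$, put $n=Kt$. For $U(x,y)=u(x)+\theta y$ with $u\in\mathcal H$, define

$$\|U\|_{(t)}^2=\|u\|_2^2+\tfrac\lambda n\|u\|_{\mathcal H}^2+\theta^2 .$$

By (3), $\|P_{>\ell}u\|_2\le C\lambda^{-1/2}\|u\|_{(t)}$.

Let $\hat E_t$ be the average over played arms. Let $E_\pi$ be the expectation when $x$ has density $\pi$ and $y=h(x)+\xi$, extended linearly to signed $\pi$. For any such functional $E$, let $|E|_t$ be the supremum of $|E[UU']|$ over $\|U\|_{(t)},\|U'\|_{(t)}\le1$. By (F1), $|E_\pi|_t\le C\|\pi\|_2$.

**Lemma 7.** *Suppose each context played in round $s+1$ has conditional density $\pi_s\le C$, and put $\bar\pi_t=\frac1t\sum_{s<t}\pi_s$. Then w.o.p. $|\hat E_t-E_{\bar\pi_t}|_t\le\lambda^{-1/3}$ for all $t\ge d$.*

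*Proof.* Fix $t$. Let $\zeta(x,y)$ represent $U\mapsto U(x,y)/\sqrt n$ in the inner product of $\|\cdot\|_{(t)}$. The form $\hat E_t$ has matrix $\sum\zeta\zeta^\top$. Since $|u(x)|\le C\|u\|_{\mathcal H}$ and $|y|\le2\log d$, we have $|\zeta|^2\le C/\lambda$. Also $\mathbb E[\zeta\zeta^\top\mid\text{past}]\preceq(C/n)I$. Apply (F5) with increment bound and quadratic variation $C/\lambda$, then take a union bound over $t$. ∎

The normal equations are

$$\hat E_t[u(y-f_t)]=\tfrac\lambda n\langle u,f_t\rangle_{\mathcal H},\qquad u\in\mathcal H.\tag{5}$$

Taking $u=f_t$ gives $\hat E_tf_t^2+\frac\lambda n\|f_t\|_{\mathcal H}^2\le\hat E_ty^2$. Call $t$ *coercive* if $\mu(\bar\pi_tu^2)+\frac\lambda n\|u\|_{\mathcal H}^2\ge c\|u\|_{(t)}^2$ on $\mathcal H$, for a fixed small $c>0$. On the event of Lemma 7, every coercive $t$ therefore satisfies

$$\|f_t\|_{(t)}\le C,\qquad\big|\mu\big(u(h-f_t)\bar\pi_t\big)-\tfrac\lambda n\langle u,f_t\rangle_{\mathcal H}\big|\le C\lambda^{-1/3}\|u\|_{(t)}.\tag{6}$$

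### A.5 Proof of Lemma 1

Put $\beta_0=d^{-\epsilon/12}$ and work on the event of Lemma 7. For $t<d$, we have $\|f_t\|_{\mathcal H}^2\le Cd\log^2d/\lambda$. By (3), $\|f_t-\mu(f_t)\|_2\le\beta_0$.

For $t\ge d$, put $e_t=f_t-\bar\varphi$. Assume inductively that $\|e_s\|_{(s)}\le\sqrt{\beta_0}$ for $d\le s<t$. Lemma 5(b), with constant $f',\sigma'$, and (2) give

$$\bar\pi_t=1+\frac1t\sum_{d\le s<t}\frac{\psi_*}{\nu_s}(e_s-\mu(e_s))+O(\beta_0).$$

In particular, $t$ is coercive. Apply (6) with $u=e_t$. Since $\sqrt{\lambda/n}\,\|1\|_{\mathcal H}\le\beta_0$,

$$\tfrac12\|e_t\|_{(t)}^2\le\mu(e_th_0\bar\pi_t)+C\beta_0\|e_t\|_{(t)} .$$

Insert the expansion of $\bar\pi_t$. Use (4) for components of degree at most $\ell$, and $\|P_{>\ell}e_s\|_2\le\beta_0\|e_s\|_{(s)}$ for the rest. By (3), $|\langle e_t,p\rangle|\le C\min\{1,\sqrt{t/(\lambda d^\ell)}\}\|e_t\|_{(t)}$. For some $C_1\ge1$, we obtain

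$$\|e_t\|_{(t)}\le C_1\min\Big\{1,\sqrt{\tfrac t{\lambda d^\ell}}\Big\}\,\frac1t\sum_{d\le s<t}\|e_s\|_{(s)}+C_1\beta_0 .$$

Up to $t_*=\lambda d^\ell/(2C_1)^2$, this gives $\|e_t\|_{(t)}\le2C_1\beta_0$. Afterwards, Grönwall's inequality gives $\|e_t\|_{(t)}\le C\beta_0(t/t_*)^{2C_1}$. Choose $\eta=\epsilon/(96C_1)$. For $t\le t_0$, the bound is at most $C\beta_0^{3/4}\le\sqrt{\beta_0}\le\beta$, which closes the induction. ∎

For later use, (3) implies that for $t\ge t_0$,

$$\sqrt{\lambda/n}\,\|u\|_{\mathcal H}\le C\beta\|u\|_2\ \ (u\in\mathcal P_\ell),\qquad\|P_{>\ell}u\|_2\le\beta\|u\|_{(t)}\ \ (u\in\mathcal H).\tag{7}$$

Also $\lambda^{-1/3}$ and $d^{-1/4}$ are at most $\beta^2$.

### A.6 Proof of Lemma 2

We use the flow of Moser (1965).

**Lemma 8.** *Let $\Pi,\Pi'$ be Lipschitz densities on $\mathbb S^K$ with values in $[\frac12,2]$ and $\|\Pi-\Pi'\|_\infty\le\theta$. There is a coupling $X\sim\Pi$, $X'\sim\Pi'$ with $\operatorname{dist}(X,X')\le C\theta$. For every $i$ and every Lipschitz $u$ on $\mathbb S$, it satisfies*

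$$\mathbb E(u(X_i)-u(X_i'))^2\le C\theta^2\mu(|\nabla u|^2).$$

*Proof.* Let $\phi=\int_0^\infty e^{s\Delta}(\Pi'-\Pi)\,ds$, so that $-\Delta\phi=\Pi'-\Pi$. By (F3), $|\nabla\phi|\le C\theta$, and $\phi$ is $C^2$ by elliptic regularity. The densities $\Pi_s=(1-s)\Pi+s\Pi'$ solve the continuity equation with velocity $\nabla\phi/\Pi_s$. Move $X$ along this field for $0\le s\le1$, and call the endpoint $X'$. The speed is at most $C\theta$, and the position at time $s$ has density $\Pi_s\le2$. Both claims follow by integrating along the path. ∎

**Step 1: two runs.** We construct two runs that coincide and follow the algorithm through round $t_a$. Primes mark the second run. Put

$$\delta=d^{-\ell-2},\qquad\Delta_t=\delta+\max_{t_a\le s\le t}|\hat E_s-\hat E_s'|_s,\qquad D_t=f_t-f_t',\qquad\Sigma_t=\sigma_t^2-\sigma_t'^2 .$$

Call the pair *active* at $t\ge t_a$ if both exit times exceed $t$, and

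$$|\hat E_s-E_1|_s\le\beta^{1/3},\qquad|\hat E_s'-E_1|_s\le\beta^{1/3}\qquad(t_a\le s\le t).$$

Here $E_1$ corresponds to the uniform density. While the pair is active, $\Delta_t\le3\beta^{1/3}$. Equation (5), with $u=f_t$ and $u=1$, then gives $\|f_t\|_{(t)}\le C$ and $\|f_t-\bar\varphi\|_2\le C\beta^{1/3}$.

Subtracting the two normal equations yields

$$\hat E_t'[uD_t]+\tfrac\lambda n\langle u,D_t\rangle_{\mathcal H}=(\hat E_t-\hat E_t')[u(y-f_t)].\tag{8}$$

Taking $u=D_t$ bounds $\|D_t\|_{(t)}$ by $C\Delta_t$.

Let $\bar{\mathbf Z}\succeq\lambda I$ be the operator of the form $n\|u\|_{(t)}^2$ on $\mathcal H$. Then $\mathbf Z_t,\mathbf Z_t'\succeq\bar{\mathbf Z}/2$ and $\pm(\mathbf Z_t-\mathbf Z_t')\preceq\Delta_t\bar{\mathbf Z}$. Hence $\lambda\|\mathbf Z_t^{-1}-\mathbf Z_t'^{-1}\|\le4\Delta_t$. Arguing as for (2), we get

$$\|D_t\|_{(t)}+\|\Sigma_t\|_\infty\le C\Delta_t,\qquad\|\Sigma_t-\mu(\Sigma_t)\|_2\le Cd^{-1/2}\Delta_t.\tag{9}$$

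**Step 2: coupling the next round.** For a mean-zero function $F$, obtain $[F]_\theta$ by clipping $F$ to $[-\theta,\theta]$ and subtracting the resulting mean. Let $\Pi_t,\Pi_t'$ be the joint densities that the algorithm prescribes for the two histories. If the pair is active, set

$$H_t=\Pi_t-\Pi_t'+\delta\sum_{i\le K}p(x_i),\qquad\hat\Pi_t=1+[\Pi_t-1]_{1/8},\qquad\hat\Pi_t'=\hat\Pi_t-[H_t]_{\beta^{-1/6}\Delta_t}.$$

Both densities take values in $[\frac12,2]$. Draw the contexts played in round $t+1$ from them by Lemma 8, and use the same observation noise in both runs. If the pair is not active, each run follows the algorithm.

By Lemma 5(a), (2), (9) and (F1), for every $r$,

$$\|\Pi_t-1\|_r\le C_r\sqrt\beta,\qquad\|H_t\|_r\le C_r\Delta_t .$$

Each clipping level exceeds the corresponding scale by a power of $d$. Clipping therefore changes these functions by $d^{-\omega(1)}$ in $L^2$. Each run deviates from the algorithm by $O(\delta)$ in total variation per round, and hence by $o(1)$ overall.

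**Step 3: concentration of the difference.** Let $\hat\pi_s,\hat\pi_s'$ be the marginals of $\hat\Pi_s,\hat\Pi_s'$, and put

$$\Omega_t=\frac1t\sum_{t_a\le s<t}(\hat\pi_s-\hat\pi_s').$$

Fix $t$ and a dyadic number $\Delta\in[\delta,1]$, and let $\theta=\beta^{-1/6}\Delta$. Consider the rounds $s+1\le t$ for which the pair is active at $s$ and $\Delta_s\le\Delta$. This condition is predictable.

Let $\zeta,\zeta'$ be the vectors from Lemma 7 for two coupled observations. Since $h$ and $\Phi$ are $C$-Lipschitz, Lemma 8 and (F1) give

$$|\zeta-\zeta'|^2\le C\theta^2/\lambda,\qquad\mathbb E[(\zeta-\zeta')(\zeta-\zeta')^\top\mid\text{past}]\preceq(C\theta^2/n)I.$$

Moreover,

$$(\zeta\zeta^\top-\zeta'\zeta'^\top)^2\preceq2|\zeta|^2(\zeta-\zeta')(\zeta-\zeta')^\top+2|\zeta-\zeta'|^2\zeta'\zeta'^\top .$$

The centered sum of $\zeta\zeta^\top-\zeta'\zeta'^\top$ thus has increments at most $C\theta/\lambda$ and quadratic variation at most $C\theta^2/\lambda$. By (F5), its norm is at most $\theta\lambda^{-1/3}$ w.o.p. A union bound over $t$ and $\Delta$ shows that w.o.p., whenever the pair is active at $t$,

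$$|\hat E_t-\hat E_t'-E_{\Omega_t}|_t\le\beta^{1/3}\Delta_t.\tag{10}$$

Consequently $\Delta_t\le C\bar\Delta_t$, where $\bar\Delta_t=\delta+\max_{t_a\le s\le t}\|\Omega_s\|_2$.

**Step 4: power iteration.** Insert (10) into (8) with $u\in\mathcal P_\ell$, and use (7). Separately, combine Lemma 5(b) with (2) and (9). While the pair is active, these give

$$D_t=P_{\le\ell}(h_0\Omega_t)+O(\beta^{1/3}\bar\Delta_t),$$

$$\hat\pi_t-\hat\pi_t'=\frac{\psi_*}{\nu_t}(D_t-\mu(D_t))+\delta p+O(\beta^{1/3}\bar\Delta_t).$$

Averaging shows that $\Omega_t$ lies within $O(\beta^{1/3}\bar\Delta_t)$ of $\mathcal P_\ell$. We may therefore apply (4). With $\alpha_t=\langle\Omega_t,p\rangle$,

$$\hat\pi_t-\hat\pi_t'=\Big(\frac{\psi_*\Lambda}{\nu_t}\alpha_t+\delta\Big)p+O(\beta^{1/3}\bar\Delta_t).$$

Averaging again shows that $\Omega_t$ lies within $O(\beta^{1/3}\bar\Delta_t)$ of a multiple of $p$. Hence $\bar\Delta_t\le3(\delta+\max_{s\le t}|\alpha_s|)$, and

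$$(t+1)\alpha_{t+1}-t\alpha_t=\frac{\psi_*\Lambda}{\nu_t}\alpha_t+\delta+o(1)\Big(\delta+\max_{s\le t}|\alpha_s|\Big).$$

Take $\nu$ so small that $A:=\psi_*\Lambda/(\nu\sigma_+)-2\ge2(\ell+3)/\epsilon'$. Starting from $\alpha_{t_a}=0$, induction shows that $\alpha_t$ increases, with

$$(t+1)(\alpha_{t+1}-\alpha_t)\ge A\alpha_t+\delta/2 .$$

If the pair were active at $t_b$, we would have

$$\alpha_{t_b}+\frac\delta{2A}\ge\frac\delta{2A}\Big(\frac{t_b}{t_a}\Big)^{A/2}\ge\frac d{2A}.$$

This is impossible, because $\Omega_t$ is bounded.

**Step 5: conclusion.** Until one of the runs exits, all marginals used are within $O(\sqrt\beta)$ of $1$. By Lemma 7, w.o.p. the conditions on $\hat E_s$ and $\hat E_s'$ hold until then. So w.o.p. at least one run exits by $t_b$. Since the runs agree through $t_a$, w.o.p.

$$\mathbf 1\{\tau^\circ>t_b\}+\mathbf 1\{\tau^{\circ\prime}>t_b\}\le\mathbf 1\{\tau^\circ>t_a\}.$$

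Take expectations and use the total variation bound of Step 2. ∎

### A.7 Proof of Lemma 3

The argument is deterministic on the event of Lemma 7. For $t\ge t_0$, write $P_{\le\ell}f_t=b_t+w_tp+v_t$ with $v_t\in\mathcal V$. Put

$$a_t=\frac{w_t}{\nu_t},\qquad\bar q_t=\frac1t\Big(t_0+\sum_{t_0\le s<t}q_{a_s}\Big),\qquad m_t=m(\bar q_t),\qquad v_t^{\max}=\max_{t_0\le s<t}\|v_s\|_2,$$

with $v_{t_0}^{\max}=0$. We consider only times with $v_t^{\max}\le\beta^{3/4}$. At each such time we will prove $\|v_t\|_2\le C\beta$, so this restriction never fails.

**Step 1: reduced equations.** We show by induction that $t$ is coercive and that

$$w_t=W(\bar q_t)+O(\beta^{3/4}),\qquad v_t=\frac1t\sum_{t_0\le s<t}\kappa_{t,s}v_s+O(\beta),\tag{11}$$

where $\kappa_{t,s}=\nu_s^{-1}\mathbb E[(\varphi-L_{\bar q_t})\psi_{a_s}]$.

At earlier times, (6) and (7) give $P_{>\ell}f_s=O(\beta)$. Lemmas 1 and 5 then give

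$$\bar\pi_t=\bar q_t(p)+\frac1t\sum_{t_0\le s<t}\frac{\psi_{a_s}(p)v_s}{\nu_s}+O(\beta).$$

For $u=b+wp+v\in\mathcal P_\ell$, Lemma 4 yields

$$\mu(\bar\pi_tu^2)=\mathbb E[(b+wZ)^2\bar q_t]+\|v\|_2^2+o(1)\|u\|_2^2\ge c\|u\|_2^2 .$$

Together with (7) and $\bar\pi_t\le N/K$, this proves coercivity. By (6) and (7),

$$\mu\big(u(h-b_t-w_tp-v_t)\bar\pi_t\big)=O(\beta)\|u\|_2,\qquad u\in\mathcal P_\ell .$$

Evaluate this by Lemma 4. The choices $u=1$ and $u=p$ show that $(b_t,w_t)$ is within $O(\beta^{3/4})$ of the coefficients of $L_{\bar q_t}$. The choices $u\in\mathcal V$ give the second equation of (11), with an extra error $O(\beta^{3/4}\|v_t\|_2)$. That equation implies $\|v_t\|_2=O(\beta^{3/4})$, so the extra error is $O(\beta)$.

**Step 2: small slopes.** Since $\mathbb E\varphi_0=0$ and $\psi_0$ is constant,

$$|\kappa_{t,s}|\le C\min\Big\{1,\max_{t_0\le s'<t}|w_{s'}|\Big\}.$$

Choose a constant $w^\circ>0$ with $Cw^\circ\le\frac12$, and let $\tau_1$ be the first time with $|w_t|\ge w^\circ$. By (11), $\|v_t\|_2\le C\beta$ for $t\le\tau_1$.

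Let $\tau\le\tau_1$ be the first time with $|w_t|\ge\sqrt\beta$. Before $\tau$ we have $\|f_t-\mu(f_t)\|_2\le2\sqrt\beta$, so $\tau\le\tau^\circ$. Replacing $p$ by $-p$ if necessary, assume $w_\tau>0$. Since $\|\bar q_\tau-1\|_2=O(\sqrt\beta)$, Lemma 6(a) and (11) give $m_\tau\ge\sqrt\beta/2$.

**Step 3: growth of the slope.** We claim that for all $t\ge\tau$,

$$m_t\ge\sqrt\beta/2,\qquad w_t\ge c_*m_t,$$

where $c_*>0$ does not depend on $\nu$.

Suppose both hold before $t$, and the first holds at $t$. Then $\hat q_t=\frac1t(\tau+\sum_{\tau\le s<t}q_{a_s})$ is nondecreasing. It lies within $O(\sqrt\beta)$ of $\bar q_t$, and $m(\hat q_t)=m_t-\frac\tau tm_\tau\le m_t$. Lemma 6(c) gives

$$\|\bar q_t-1\|_2\le C_0m_t+O(\sqrt\beta),\tag{12}$$

with $C_0$ independent of $\nu$.

If $m_t$ is below a small constant $m_0$ independent of $\nu$, then Lemma 6(a), (11) and (12) give $w_t\ge m_t/2$. Otherwise $m(\hat q_t)\ge m_0/2$, and Lemma 6(b) bounds $w_t$ below by a positive constant. Since $m_t$ is bounded, $w_t\ge c_*m_t$ in both cases.

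Take $\nu$ so small that $c_*\gamma/(\nu\sigma_+)\ge2$. By Lemma 6(c),

$$(t+1)m_{t+1}=tm_t+m(q_{a_t})\ge tm_t+\min(2m_t,\gamma).$$

This closes the induction. It also shows that $m_t/(t+1)$ is nondecreasing until the first time $\tau_2$ with $m_t\ge\gamma/2$, and that $m_t\ge\gamma/2$ from then on. Hence $\tau_2\le C\tau/\sqrt\beta$. By (11) and (12), $m_{\tau_1}$ is bounded below by a constant, so also $\tau_2\le C\tau_1$.

Put $\tau_3=\lceil\tau_2/\nu\rceil$. Then $\tau_3\le\tau^\circ d^{\epsilon/6}$ and $\tau_3\le C\tau_1$. Since $\kappa_{t,s}$ is bounded, Grönwall's inequality applied to (11) gives $\|v_t\|_2\le C\beta$ for $t\le\tau_3$.

**Step 4: stability.** Write $o_\nu(1)$ for quantities that can be made uniformly small by first taking $\nu$ small and then $d$ large. For $s\ge\tau_2$, we have $a_s\ge c_*\gamma/(2\nu\sigma_+)$. For $t\ge\tau_3$, therefore, both $q_{a_t}$ and $\bar q_t$ equal $q_\infty+o_\nu(1)$, and $w_t=w_\infty+o_\nu(1)$.

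Use $\psi_{a_s}/\nu_s=q_{a_s}'/w_s$ and Gaussian integration by parts. For $t>s\ge\tau_3$,

$$\kappa_{t,s}=\frac1{w_s}\mathbb E\Big[\big(Z(\varphi-L_{\bar q_t})-\varphi'+W(\bar q_t)\big)q_{a_s}\Big]=\kappa_*+o_\nu(1),\qquad\kappa_*=1-\frac{\mathbb E[\varphi'q_\infty]}{w_\infty}.$$

Here we used $\mathbb E[Z(\varphi-L_{q_\infty})q_\infty]=0$. By Lemma 6(b), $\kappa_*<1$.

Let $\bar v_t=\frac1t\sum_{\tau_3\le s<t}v_s$. Equation (11) becomes $v_t=\kappa_*\bar v_t+r_t$, where $\|r_t\|_2\le o_\nu(1)v_t^{\max}+C\beta$. Thus

$$\bar v_{t+1}=\Big(1-\frac{1-\kappa_*}{t+1}\Big)\bar v_t+\frac{r_t}{t+1},$$

which gives $\|\bar v_t\|_2\le\max_{\tau_3\le s<t}\|r_s\|_2/(1-\kappa_*)$. For small $\nu$, we conclude that $\|v_t\|_2\le\frac12v_t^{\max}+C\beta$. Hence $\|v_t\|_2=O(\beta)$ at all times.

Finally, Lemmas 4 and 5(c) give, for $t\ge\tau_3$,

$$\mu(h\pi_t)=\mathbb E[\varphi q_{a_t}]+o(1)=V^++o_\nu(1).\qquad∎$$

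## B Lower Bounds

For the random feature, $\|p\|_2^2=|\mathbf g|^2/n_\ell$ has mean one and variance $2/n_\ell$. By polarization, $\|p\|_\infty$ is at most twice the maximum of $|p|$ over a net of size $e^{C(\ell)d}$. Each value $p(x)$ is standard normal. So Assumption 1 holds with probability $1-o(1)$, and the optimal reward per arm is $V^*+o(1)$ by Lemma 4. It remains to show that the agent earns at most $K\bar\varphi+o(1)$ in each round.

### B.1 Proof of Theorem 2

Fix a round $t$ and an arm $i$. Condition on the contexts and the private randomness. Let $x_1,\dots,x_n$ be the past contexts, with $n\le NT$, and let $\mathbf h$ be their mean scores. Let $\mathbf Q$ have at most $N$ orthonormal rows that span the rows of $\mathbf A_t$. The decision depends on the scores only through $\mathbf Q\mathbf y\sim\mathcal N(\mathbf Q\mathbf h,\rho^2I)$.

Put $e=\Psi(x_{t,i})$. Obtain $\mathbf g'$ from $\mathbf g$ by resampling the coordinate along $e$, and let $\mathbf h'$ be the resulting mean scores. A decision based on $\mathbf g'$ is independent of $p(x_{t,i})=\mathbf g^\top e$. Bounding the total variation distance between the two Gaussian laws gives

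$$\big|\mathbb E[h_0(x_{t,i})\mathbf 1\{i\in S_t\}]\big|\le\frac{\mathbb E|\mathbf Q(\mathbf h-\mathbf h')|}{2\rho}.$$

The Gaussian Poincaré inequality in the direction $e$ gives

$$\mathbb E|\mathbf Q(\mathbf h-\mathbf h')|^2\le2N\max_j\big(e^\top\Psi(x_j)\big)^2\,\|\mathbf C\|,\qquad\mathbf C_{jj'}=\mathbb E[\varphi'(p(x_j))\varphi'(p(x_{j'}))].$$

Let $\mathbf G$ be the Gram matrix of the vectors $\Psi(x_j)$. Since $\varphi'$ is odd, its Hermite expansion gives $\mathbf C=\sum_{r\ge1}c_r^2\mathbf G^{\circ r}$ with $\sum c_r^2\le C$. Entrywise multiplication by a correlation matrix does not increase the operator norm. Hence $\|\mathbf C\|\le C\|\mathbf G\|$.

We have $\mu(\Psi\Psi^\top)=I/n_\ell$. By (F1) and (F5), w.o.p. over the contexts,

$$\max_j\big(e^\top\Psi(x_j)\big)^2\le d^{\epsilon/4}/n_\ell,\qquad\|\mathbf G\|\le2n/n_\ell+d^{\epsilon/4}.$$

The product is $o(1)$ for $n\le Nd^{2\ell-\epsilon}$. Summing over the $N$ arms completes the proof. ∎

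### B.2 Proof of Theorem 3

The mutual information between $\mathbf g$ and the history before round $t$ is at most $NT/(2\rho^2)$. Apply Talagrand's (1996) inequality

$$W_2^2(P,\mathcal N(0,I))\le2\operatorname{KL}(P\,\|\,\mathcal N(0,I))$$

to the posterior of $\mathbf g$. It yields a standard normal $\mathbf g'$, independent of the history, with $\mathbb E|\mathbf g-\mathbf g'|^2\le NT/\rho^2$.

The new contexts and $S_t$ are independent of $\mathbf g'$. So the played arms have expected reward $K\bar\varphi$ under the feature $\mathbf g'^\top\Psi$. For each new context,

$$\mathbb E\big((\mathbf g-\mathbf g')^\top\Psi(x_{t,i})\big)^2\le\frac{NT}{\rho^2n_\ell}=o(1).$$

Since $\varphi$ is Lipschitz, the true expected reward is $K\bar\varphi+o(1)$. ∎

## C Auxiliary Lemmas

**(F1)** (Beckner, 1992.) For $u\in\mathcal P_j$ and $2\le r<\infty$, $\|u\|_r\le C_{j,r}\|u\|_2$. Also $\mu(|\nabla u|^2)\le C_j\|u\|_2^2$, since $-\Delta$ equals $j(j+d-2)/d$ on $\mathcal Y_j$.

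**(F2)** (Bakry et al., 2014, Chapters 4–5.) $\operatorname{Var}_\mu(u)\le2\mu(|\nabla u|^2)$. If $u$ is $L$-Lipschitz, then $\|u-\mu(u)\|_r\le C_rL$ for $r<\infty$.

**(F3)** (Bakry et al., 2014, Section 4.7.) For $d\ge4$, $\mathbb S^K$ has Ricci curvature at least $\frac12$. Its heat semigroup therefore satisfies $|\nabla e^{s\Delta}u|^2\le\|u\|_\infty^2/(e^s-1)$.

**(F4)** (Ghorbani et al., 2021.) The integral operator of $k^J$ acts on $\mathcal Y_j$ as a scalar $\mu_j$, and $n_j\mu_j\to k_j$ for $j\le J$.

**(F5)** (Tropp, 2011.) Let $Y$ be a self-adjoint matrix martingale in dimension $n$, started at zero. Suppose its increments have norm at most $R$ and its predictable quadratic variation has norm at most $V$. Then at any fixed time,

$$\mathbb P(\|Y\|\ge x)\le2n\exp\Big(-\frac{x^2}{2V+2Rx/3}\Big).$$

In all our applications, the dimension is polynomial in $d$.

## D Additional Related Work

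Kassraie and Krause (2022) obtain sublinear NTK regret in fixed dimension, at rate $T^{1-1/(2d)}$. Qin and Zhang (2026) treat contextual combinatorial semi-bandits with general function classes. Ma and Cai (2026) design algorithms for single-index rewards, and Huang et al. (2021) implement power iteration explicitly with chosen actions. In our setting, the power iteration arises without being designed. Bastani et al. (2021) show that diverse contexts can make exploration unnecessary in well-specified linear models.

In supervised learning, Wang et al. (2023) learn a degree-$\ell$ feature from $\tilde O(d^\ell)$ samples by layerwise training, when the link has a linear component. Fu et al. (2024) handle quadratic features without that component, using $\tilde O(d^4)$ samples. Cornacchia et al. (2025) show that an external random shift of the inputs makes single-index targets easier to learn. Here the bandit creates the shift itself.

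The view of on-policy regression as a policy gradient step goes back to Kakade (2001). Avoidance of unstable equilibria in fixed dimension is classical (Pemantle, 1990). Lemma 2 is a quantitative statement of this kind for least squares whose dimension grows almost as fast as its sample size.
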